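# Real-Time Temporal Decision Trees: A Logarithmic Speed-Up Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal decision tree diagnoses a dynamic system by reading sensors in time order, without storing their values. The known cost guarantee for compiling such trees assumes that any number of sensors can be read at one instant. We study the real-time case, in which only $b$ readings fit in a snapshot and whatever is not read is lost. Given $n$ fault situations, we compile in deterministic polynomial time a tree with $O(b\,\varepsilon^{-2}\log n)$ readings per snapshot whose expected cost is within a factor $1+\varepsilon$ of the best tree with $b$ readings. The result covers hard deadlines, soft deadlines and all fractionally subadditive recovery costs. The logarithmic factor is optimal unless P = NP. If we ask for $\varepsilon=0$, or let the cost of an action depend on the fault, no polylogarithmic factor suffices unless NP has quasi-polynomial algorithms.

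## 1. Introduction

An electronic control unit runs in a fixed cycle, and diagnosis receives only a small part of it. A test may involve a conversion, a bus transaction or a computation, so only a few tests fit in one cycle. Meanwhile the physical system moves on. A symptom that is not examined now may be gone at the next cycle, and a recovery action may be due shortly afterwards.

Console, Picardi and Theseider Dupré (2003) introduced *temporal decision trees* to bring model-based diagnosis to such platforms. A model is used off-line to produce a table of fault situations. The table is then compiled into a tree whose tests are ordered in time. Their algorithm meets all deadlines and attains the minimum expected recovery cost.

That result rests on readings being instantaneous, for the minimum is then the cost of a tree that reads everything. The authors indicate that their approach also applies to time-consuming readings, and they propose soft deadlines and fault-dependent action costs as its two main extensions. Once readings take time, however, the sensors compete for the processor. The right sensor to read now depends on which sensors there will be time to read later, and even deciding whether the faults can be isolated in time is NP-hard.

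We therefore ask how much faster the processor must be for an efficiently compiled tree to match the best possible tree on the original processor. For $n$ fault situations we obtain three answers.

- **A speed-up of $\Theta(\log n)$ is necessary and sufficient** to come within any fixed factor $1+\varepsilon$ of the optimal cost. It does not depend on the number of sensors, the horizon, the probabilities or the costs.
- **Soft deadlines can be added** without changing this bound.
- **Fault-dependent costs cannot.** With them, a speed-up of $2^{(\log n)^{1-\xi}}$ does not guarantee even a polynomial approximation, for any fixed $\xi>0$.

The lower bounds hold under standard complexity assumptions. Logarithmic guarantees are known for atemporal trees (Cicalese, Laber, & Saettler, 2014; Gupta, Nagarajan, & Ravi, 2017), but their proofs use the fact that a test of the optimal tree remains available after other tests have been made. We know of no earlier approximation guarantee for the real-time problem.

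Section 2 recalls the basic notions, and section 3 states the problem and the main theorem. Section 4 presents the algorithm and section 5 the lower bounds. Section 6 discusses related work. Proofs are in Appendix A.

## 2. Basic Notions on Temporal Decision Trees

We follow Console et al. (2003), adding a limit on readings and a penalty for lateness. Logarithms are in base 2 unless written $\ln$.

### 2.1 Trees and Their Load

**Definition 1** A *te-set* $\mathbb E$ consists of $n\ge2$ fault situations with positive rational probabilities $P(x)$, $m$ sensors, and time labels $1,\dots,H$. A table gives the value $\mathrm{Val}(x,s,t)$ of sensor $s$ at time $t$ in situation $x$.

In a *temporal decision tree*, each internal node is labelled with a sensor and a time, and branches on the corresponding value. Time labels never decrease along a path. The tree has *load* $b$ if no path contains more than $b$ nodes with the same time label. ◇

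We omit branches that no situation takes, so a tree has at most $n$ leaves. After contracting nodes with one child it has fewer than $2n$ nodes.

### 2.2 Recovery Actions and Deadlines

Each situation requires a recovery action. A leaf reached by a set $S$ of situations performs the merge of their actions, at a nonnegative integer cost $\chi(S)$. Acting at time $t$ in situation $x$ also incurs a penalty $\mathrm{Late}(x,t)\in\mathbb N\cup\{\infty\}$, which is nondecreasing in $t$ and zero at $t=0$. A hard deadline is a penalty that jumps from $0$ to $\infty$. Finite penalties describe soft deadlines.

**Definition 2** Let $S(x)$ be the set of situations reaching the same leaf as $x$. Let $\tau(x)$ be the last time label on the path of $x$, or $0$ if there is none. The *expected cost* of the tree is

$$\sum_{x\in\mathbb E}P(x)\,\big(\chi(S(x))+\mathrm{Late}(x,\tau(x))\big).$$

$\mathrm{OPT}_b$ is the least expected cost of a tree with load $b$. ◇

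Acting at once is always possible, so $\mathrm{OPT}_b$ is finite. We need one property of merged costs, which is standard in combinatorial auctions (Feige, 2009).

**Definition 3** The cost $\chi$ is *fractionally subadditive* if each set $S$ has prices $w_S:S\to\mathbb Q_{\ge0}$ such that $w_S(S)=\chi(S)$ and $w_S(S\cap S')\le\chi(S')$ for all $S'$. The price of a set is the sum of the prices of its members. We assume that prices are computable in polynomial time. ◇

**Example 1** *In the running example of Console et al., a merged action costs the sum of the costs of its maximal actions. Charge each maximal action of $S$ to one situation that requires it. The monotonicity required by their action model then gives Definition 3.*

*The definition also holds when a merge costs as much as its most expensive action, as with totally ordered actions. It holds too when actions are sets of operations and each operation is paid for once.* ◇

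## 3. The Problem of Building Real-Time Trees

### 3.1 The Challenge of Time-Consuming Readings

A reading may say nothing about the recovery action and still be indispensable, because it tells us where to look later.

**Example 2** *Take equiprobable situations $(i,j)$, with $i\in\{0,1\}^h$ and $j\in\{0,1\}$. The action depends only on $j$, and all deadlines are $h+1$. At time $t\le h$ every sensor shows bit $t$ of $i$. At time $h+1$, sensor $s_i$ shows 1 in situation $(i,1)$ and 0 in all others.*

*A tree with load 1 reads $i$ and then $s_i$. For the algorithm of Console et al., time $h+1$ is safe and is the only time that offers an entropy gain. It therefore skips the first $h$ snapshots, and its tree has load $n/2$.* ◇

Our main result is the following.

**Theorem 4** *Let $\chi$ be fractionally subadditive, let $b\ge1$ and let $0<\varepsilon\le1$. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, builds a temporal decision tree with load $O(b\,\varepsilon^{-2}\log n)$ and expected cost at most $(1+\varepsilon)\,\mathrm{OPT}_b$.*

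The cost is finite, so every hard deadline is met in every situation.

It suffices to treat $b=1$. We may assume $b\le m$ and replace each snapshot by $b$ identical consecutive snapshots, with the same penalties. Trees with load $b$ become trees with load 1. A tree with load $a$ on the new table has load $ab$ on the old one. From now on we call a tree with load 1 *slow*.

### 3.2 Restating the Problem

We first set costs aside and ask only that given pairs of situations be told apart in time.

**Definition 5** A *demand* is a triple $\langle x,x',t\rangle$ with $0\le t\le H$. A tree *meets* it if some node with time label at most $t$ is reached by both $x$ and $x'$ and sends them to different children. ◇

**Theorem 6** *Given a set of demands and $0<\eta<1$, let $\alpha=\lceil 26\log n/\eta\rceil$. A deterministic algorithm, polynomial in the input size and $1/\eta$, returns one of the following:*

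1. *a tree with load $3\alpha$ that meets all the demands;*
2. *a nonempty list of the given demands, with repetitions, of which every slow tree meets at most a fraction $\eta$.*

The second outcome is a linear inequality satisfied by all slow trees. Theorem 4 uses these inequalities as cuts in a linear program that chooses which situations to merge and when to act. When no merging is needed, there is no loss in cost at all.

**Corollary 7** *Suppose that a tree with load $b$ determines the required action of every situation by its hard deadline. Then such a tree with load $O(b\log n)$ can be built in polynomial time.*

## 4. The Algorithm

The algorithm for Theorem 6 tries to learn what an unknown slow tree would read. It repeatedly builds a fast tree from its current estimates, finds a demand that this tree misses, and corrects the estimates. A correction can change the whole tree below it, so the main difficulty is to avoid starting from nothing each time.

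### 4.1 Preconditions

A *guess* for time $t$ assigns a value to every sensor. We can run a slow tree $\mathbf T^*$ on guesses $g_1,g_2,\dots$ in place of real values. If this run reads a sensor at time $t$, we denote that sensor by $s^*(g_1,\dots,g_{t-1})$. If the run waits, has stopped or has found no matching branch, the notation stands for an arbitrary fixed sensor.

**Proposition 8** *Suppose that $\mathbf T^*$ meets $\langle x,x',t\rangle$. For any guesses $g_1,\dots,g_t$ there is a time $i\le t$ at which $x$ or $x'$ disagrees with $g_i$ on sensor $s^*(g_1,\dots,g_{i-1})$.*

We estimate these sensors by online learning. A *learner* holds a probability distribution $y$ on sensors. It receives a vector $\gamma\in\{0,1\}^m$, gains $y\cdot\gamma$, and may then replace $y$ by a new *version*. Our learners must try very few sensors during their lifetime.

**Proposition 9** *Let $\Gamma\subseteq\{0,1\}^m$ be a given nonempty family, let $0<\delta\le1$, and put $R=\lceil64\log(2m)/\delta^2\rceil$. There is a deterministic learner such that, after any vectors $\gamma_1,\dots,\gamma_\ell\in\Gamma$:*

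1. *for every sensor $s$, $\sum_j\gamma_j(s)$ is at most the learner's total gain plus $\delta\ell+R$;*
2. *the support sizes of all its versions add up to $O\big(\delta^{-4}\log(2m)\log(2|\Gamma|)\log(\ell+2)\big)$.*

*Its running time is polynomial in $m$, $|\Gamma|$, $1/\delta$ and $\ell$.*

We call $\delta$ the *tolerance* of the learner and $R$ its *start-up cost*.

### 4.2 Building One Tree

Fix a time $t$ and a set $U$ of situations. The *majority guess* of $U$ gives each sensor its most frequent value in $U$, with ties broken in a fixed way. The *minority* of a sensor is the set of members of $U$ that show another value. For a distribution $y$ and a guess $g$ we write

$$d_y(x,g)=\Pr_{s\sim y}\big[\mathrm{Val}(x,s,t)\ne g(s)\big].$$

The values of a situation $z$ at time $t$ also form a guess, which we denote by $z$.

The algorithm stores what it learns in a rooted tree of *contexts*, separate from the decision tree. A context holds a time $t$, a nonempty set $U$ and weights $\omega:U\to[1,\infty)$. The root holds $1$, $\mathbb E$ and unit weights. Each edge carries a guess, so a context at time $t$ determines $g_1,\dots,g_{t-1}$. Contexts are created when first visited and are kept thereafter. The set $U$ contains every situation that reaches the context, and possibly others.

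The decision tree is built from the top down, using a second set of weights $\nu(x)$. These are reset to 1 whenever a new decision tree is started. In a context with $t\le H$, the tree performs three groups of at most $\alpha$ readings, all with time label $t$.

**Split.** Starting with $U$, read the sensor with the largest minority in the current set, and keep the situations that agree with the answer. Stop after $\alpha$ readings, or when all sensors are constant on the current set. The possible final sets $U'$ partition $U$, and we call them *cells*.

For a cell, put $u=|U|$ and $r=|U|-|U'|$, and let $g$ be its majority guess. The cell has a *quiet child* context $\langle t+1,U',\omega\rangle$, whose edge carries $g$. If $r=0$, all sensors are constant on $U$, and we go directly to this child. Otherwise the cell owns a learner with tolerance

$$\delta=\frac{r}{\alpha u}. \tag{1}$$

Let $y$ be the current version of this learner.

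**Probe.** Read sensors from the support of $y$ until one disagrees with $g$, an event we call a *hit*. If $\alpha$ readings produce no hit, go to the quiet child.

Each sensor is chosen as follows. Let $V$ be the set of situations that actually reach the node, and put

$$f_s(x)=\begin{cases}1/2&\text{if }\mathrm{Val}(x,s,t)\ne g(s),\\ 1+d_y(x,g)/2&\text{otherwise.}\end{cases}$$

Choose $s$ in the support of $y$ to minimize $\sum_{x\in V}\nu(x)f_s(x)$. Then multiply $\nu(x)$ by $f_s(x)$ for each $x\in V$.

**Settle.** After a hit with value $v$ on sensor $s$, let $W=\{x\in U'\mid \mathrm{Val}(x,s,t)=v\}$. Choose a sequence of $\alpha$ sensors one at a time, taking the $i$-th to minimize

$$\Psi_i=\sum_{\substack{(x,z)\in W\times W\text{ agreeing}\\ \text{on the first }i\text{ sensors}}}\omega(x)\,\big(1+d_y(x,z)\big)^i .$$

Read these sensors, which partition $W$ into parts $W'$. In each part choose the member $z$ that minimizes the total, over $x\in W'$, of the new weights

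$$\omega'(x)=\omega(x)\,\big(1+d_y(x,z)\big)^\alpha .$$

Go to the child context $\langle t+1,W',\omega'\rangle$, whose edge carries the guess $z$. This child is indexed by the cell, the version of $y$, the sensor $s$ and the part $W'$.

The quiet child deliberately ignores the answers obtained by Probe. It is therefore the same for all versions of $y$, and the learners below it keep what they have learned. Only the small sets that follow a hit need new contexts.

Let $g_1,\dots,g_H$ be the guesses along the path of $x$, and let $y_t$ be the distribution of the cell it visits at time $t$. The *exposure* of $x$ is $\sum_t d_{y_t}(x,g_t)$, where cells without a learner contribute zero.

**Proposition 10** *Whatever distributions the learners hold, the tree has load $3\alpha$ and every situation has exposure at most $6\log n/\alpha$.*

### 4.3 The Main Loop

Suppose that the tree misses $\langle x,x',t\rangle$. Then $x$ and $x'$ visit the same cells and receive the same guesses up to time $t$. For $i\le t$ define

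$$\gamma^i(s)=\begin{cases}1&\text{if }x\text{ or }x'\text{ disagrees with }g_i\text{ on }s\text{ at time }i,\\0&\text{otherwise.}\end{cases} \tag{2}$$

By Proposition 10, the learners on the path gain little from these vectors. By Proposition 8, a slow tree that meets the demand gains at least 1. Figure 1 exploits this gap.

A vector (2) is determined by two situations and one of at most $n+1$ guesses. Each learner can therefore be given, in advance, a family $\Gamma$ of at most $n^2(n+1)$ vectors.

```
1   function BuildRealTimeTree (te-set E, set Demands, real η)
2   begin
3       create the root context;  Missed ← empty list;
4       repeat
5           build a tree T by Split, Probe and Settle;
6           if T meets all Demands then return T;
7           choose a demand ⟨x, x', t⟩ missed by T;  append it to Missed;
8           for each learner visited by x at a time i ≤ t do
9               give it the vector γ^i of equation (2);
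10      until η·|Missed|/2 ≥ total start-up cost of the learners created;
11      return Missed;
12  end.
```

Figure 1: The algorithm of Theorem 6.

**Proposition 11** *If the algorithm returns* `Missed`*, every slow tree meets at most a fraction $\eta$ of its entries.*

### 4.4 Complexity

New contexts bring new learners, and new learners postpone termination. Equation (1) keeps this process under control. A cell with small $r$ needs an accurate learner, which tries many sensors. But Split has left every sensor with a minority of size at most $r/\alpha$, so the contexts these sensors create are very small.

**Proposition 12** *The number of contexts, the number of iterations and the running time are polynomial in the input size and $1/\eta$.*

Propositions 10–12 prove Theorem 6.

## 5. The Limits of Compilation

We now show that the logarithm and the factor $1+\varepsilon$ are both needed, and we examine the second extension proposed by Console et al. With *fault-dependent costs*, a leaf may choose any action $a$ from a given list. Situation $x$ then pays a tabulated amount $\mathrm{Loss}(x,a,\tau(x))$, nondecreasing in time. This allows an action that helps with one fault to be dangerous with another.

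**Theorem 13** *Fix $0<\xi<1$ and an integer $k\ge1$. The following hold even with binary sensors.*

1. *Unless P = NP, no polynomial algorithm guarantees load $(1-\xi)\ln n$ and cost at most $n^k\,\mathrm{OPT}_1$, even with two totally ordered actions.*
2. *Unless NP has quasi-polynomial algorithms, no polynomial algorithm guarantees load $2^{(\log n)^{1-\xi}}$ and cost at most $\mathrm{OPT}_1$, even with two totally ordered actions.*
3. *Under the same assumption, with fault-dependent costs no polynomial algorithm guarantees load $2^{(\log n)^{1-\xi}}$ and cost at most $n^k\,\mathrm{OPT}_1$.*

Part 3 uses actions that are catastrophic in the wrong situation. If an error relative to the largest loss is acceptable, a greedy tree is enough.

**Proposition 14** *Suppose that fault-dependent losses lie in $[0,1]$. For every integer $\alpha\ge1$, a tree with load $\alpha b$ and cost at most $\mathrm{OPT}_b+(\ln n)/\alpha$ can be built in time polynomial in the input size and $\alpha$.*

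## 6. Conclusions

We have determined, up to a constant factor, the speed-up needed to compile near-optimal temporal decision trees when readings take time. The output is an ordinary tree with at most $n$ leaves, and it stores no sensor values. All learning takes place off-line.

The closest work is that of Console et al. (2003), from which we take the model. Approximation algorithms for constrained decision trees have considered travel between tests (Gupta et al., 2017; Navidi, Kambadur, & Nagarajan, 2020) and tests that unlock other tests (Szyfelbein & Dereniowski, 2026). In those settings a test never expires. The choice of what to observe over time has been studied for discrete event systems (Thorsley & Teneketzis, 2007; Cassez & Tripakis, 2008) and hidden Markov models (Krishnamurthy, 2002). These models are more expressive than tables, and their optimal solutions work with spaces of information states that can be exponentially large.

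Several of our ingredients are borrowed. Comparing with a slower optimum is the resource augmentation of Kalyanasundaram and Pruhs (2000). Running an optimal tree on majority answers is familiar from query learning (Hegedüs, 1995). One learner per decision point appears in counterfactual regret minimization (Zinkevich, Johanson, Bowling, & Piccione, 2007). The weights in Probe and Settle are pessimistic estimators in the sense of Raghavan (1988), and stopping at a quantile of a fractional solution comes from scheduling (Phillips, Stein, & Wein, 1998). Our contribution is the tree of contexts, which bounds the exposure of every situation with a single logarithm while remaining polynomial in size.

The constants and the degree of the polynomial have not been optimized. We have assumed an explicit, noiseless table and tests of equal duration, and we do not minimize the number of nodes. Whether a logarithmic speed-up also suffices for noisy sensors remains open.

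## Appendix A. Proofs

**Proof of Proposition 8.** Suppose that there is no such $i$. By induction along the run on the guesses, both $x$ and $x'$ follow that run through all its nodes with time label at most $t$. None of these nodes separates them, so the demand is not met. ◇

**Proof of Proposition 9.** We use the multiplicative weights rule with rate $\beta\le1/2$. Over at most $R$ rounds with gains in $[0,1]$, it gains at most $\beta R+(\ln m)/\beta$ less than any fixed sensor (Arora, Hazan, & Kale, 2012). For $\beta=\delta/8$ this is at most $\delta R/4$.

Divide the input into epochs $j=0,1,\dots$, where epoch $j$ has $R$ blocks of $2^j$ vectors. Restart the rule in each epoch. Treat a block as one round, whose gain vector is the sum of its vectors divided by $2^j$. This also covers an unfinished last block. The loss against a fixed sensor in epoch $j$ is at most $2^j\delta R/4$.

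If the current epoch is $J$, then $R(2^J-1)\le\ell$. The total loss is thus at most $2^{J+1}\delta R/4\le\delta(\ell+R)/2$. The number of blocks is at most $R(1+\log(\ell+1))$.

At the start of each block, replace the distribution $p$ of the rule by a sparse one (Althöfer, 1994; Lipton & Young, 1994). Let $y$ be the empirical distribution of $\lceil2\ln(2|\Gamma|)/\delta^2\rceil$ samples from $p$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $y\cdot\gamma\ge p\cdot\gamma-\delta/2$ for all $\gamma\in\Gamma$. The method of conditional expectations finds such a sample deterministically (Raghavan, 1988).

The learner holds $y$ throughout the block. This loses at most a further $\delta\ell/2$, which proves (1). Multiplying the number of blocks by the sample size proves (2). ◇

**Proof of Proposition 10.** The load is immediate. We bound separately the exposure at times with a hit and at times without one.

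*Times with a hit.* In Settle, a sensor drawn from $y$ fails to separate $x$ and $z$ with probability $1-d$, where $d=d_y(x,z)$. Since $(1-d)(1+d)\le1$, the minimizing choice gives $\Psi_{i+1}\le\Psi_i$. Hence $\Psi_\alpha\le\Psi_0=|W|\,\omega(W)$. The member $z$ chosen in a part $W'$ is at least as good as the average member, so

$$|W'|\,\omega'(W')\le\Psi_\alpha\le|W|\,\omega(W).$$

Passing to a subset cannot increase this product either. Every context therefore satisfies $|U|\,\omega(U)\le n^2$.

Let $A$ be the exposure of $x$ at times with a hit. We have $1+d\ge2^d$ on $[0,1]$, so the final weight $\omega(x)$ is at least $2^{\alpha A}$. Thus $A\le2\log n/\alpha$.

*Times without a hit.* In Probe, with $d=d_y(x,g)$,

$$\mathrm E_{s\sim y}f_s(x)=d/2+(1-d)(1+d/2)=1-d^2/2\le1 .$$

The total of the weights $\nu$ therefore never increases, and $\nu(x)\le n$ at the end.

The sets of the contexts on a path are nested, and a hit gives $|W|\le|U'|/2$. So $x$ has at most $\log n$ hits, which together divide $\nu(x)$ by at most $n$. Each time without a hit multiplies $\nu(x)$ by $(1+d/2)^\alpha\ge2^{\alpha d/2}$. If $B$ is the exposure at these times, then $2^{\alpha B/2}/n\le n$. Thus $B\le4\log n/\alpha$. ◇

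**Proof of Proposition 11.** Let the list have $L$ entries, and let the slow tree $\mathbf T^*$ meet $L^*$ of them. The context of a learner determines $g_1,\dots,g_{t-1}$ once and for all. Compare that learner with the fixed sensor $s^*(g_1,\dots,g_{t-1})$. By Proposition 8, these sensors gain at least $L^*$ in total.

In one iteration, the learners gain at most the exposure of $x$ plus that of $x'$, which is at most $12\log n/\alpha$. The learners that receive a vector lie on one path. Since $r/u\le\ln(|U|/|U'|)$ and the sets on the path are nested, their tolerances add up to at most $(\ln n)/\alpha$.

Sum Proposition 9(1) over all learners and use the test in line 10. This gives

$$L^*\le\frac{13\log n}{\alpha}\,L+\sum R\le\frac{\eta L}2+\frac{\eta L}2=\eta L. \qquad ◇$$

**Proof of Proposition 12.** Put $N=\max\{N_0,\lceil nmH/\eta\rceil\}$ and $\Lambda=\log N$, where the constant $N_0\ge4$ is fixed below. Consider the first $2^{\Lambda^2}$ iterations, or all of them if there are fewer.

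By Proposition 9(2) and equation (1), the learner of a cell has at most

$$K=C\Lambda^4(\alpha u/r)^4$$

pairs consisting of a version and a sensor in its support. Here $C$ is an absolute constant. Let $c\ge6$ be the least integer with $\alpha^{c-5}\ge C\Lambda^4$. We claim that every context with $|U|=u$ satisfies

$$\sum_{\text{children}}|U_{\text{child}}|^c\le u^c, \tag{3}$$

where the sum includes the children created in all these iterations.

Consider a cell $U'$ of size $u'=u-r$, with $r>0$. The size of a sensor's minority cannot grow when we pass to a subset. Each reading of Split removes at least as many situations as the largest current minority contains. If Split made $\alpha$ readings, every minority in $U'$ thus has size at most $r/\alpha$. If it stopped earlier, all minorities are empty.

For a fixed version and sensor, the children that follow a hit have disjoint sets, all inside the minority of that sensor. The minority has size at most $\min\{u',r/\alpha\}$. All children of the cell that follow a hit therefore contribute at most

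$$K\,u'(r/\alpha)^{c-1}=C\Lambda^4\,u'\,u^4\,(r/\alpha)^{c-5}\le u'\,u^{c-2}\,r .$$

The quiet child contributes $(u')^c\le u'\,u^{c-2}\,u'$. The total for the cell is at most $u'\,u^{c-1}$, and this also holds when $r=0$. Summing over the cells proves (3).

By (3), there are at most $n^c$ contexts for each time. The same bound holds for cells, since the calculation counted a quiet child for each. Now $c=O(1+\log\Lambda/\log\alpha)$ and $\alpha\ge26\log n$. The function $\lambda/\log(26\lambda)$ increases for $\lambda\ge1$, and $\log n\le\Lambda$. Hence

$$c\log n=O\!\left(\Lambda+\frac{\Lambda\log\Lambda}{\log(26\Lambda)}\right)=O(\Lambda),$$

that is, $n^c=N^{O(1)}$.

Every tolerance is at least $1/(\alpha n)$. The total start-up cost is therefore at most $N^a$, for an absolute integer $a$ that does not depend on $N_0$. Choose $N_0$ with $\log N_0>a+2$. Then $2N^a/\eta\le N^{a+2}<2^{\Lambda^2}$, so the algorithm stops within $N^{a+2}$ iterations.

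Each iteration builds a tree with at most $n$ leaves and depth at most $3\alpha H$. All weights are products of polynomially many rationals of polynomial length. The running time is thus polynomial. ◇

**Proof of Corollary 7.** Reduce to $b=1$. For every two situations with different actions, demand their separation by the earlier of their deadlines. The assumed tree meets all these demands, so Theorem 6 with $\eta=1/2$ must return a tree. Cut it at the first nodes where the remaining situations all require the same action. Each situation reaches such a node by its deadline. ◇

**Proof of Theorem 4.** Let $b=1$, $\zeta=\varepsilon/6$ and $\eta=\zeta^2$. Given a target $B$, we either prove $\mathrm{OPT}_1>B$ or build a tree of cost at most $(1+\varepsilon)B$. Binary search then proves the theorem, because $\mathrm{OPT}_1$ lies in $[0,\chi(\mathbb E)]$ and becomes an integer when multiplied by the common denominator of the probabilities.

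*The linear program.* For $0\le t\le H$ take variables $q_t(x,x')=q_t(x',x)\in[0,1]$ and $k_t(x)\in[0,\chi(\mathbb E)]$. Write

$$p_t(x)=q_t(x,x),\qquad D_t(x,x')=\sum_{i\le t}\big(p_i(x)-q_i(x,x')\big).$$

The explicit constraints are:

- $q_t(x,x')\le p_t(x)$ and $\sum_tp_t(x)=1$;
- $p_t(x)=0$ whenever $\mathrm{Late}(x,t)=\infty$;
- $\sum_xP(x)\sum_t\big(k_t(x)+\mathrm{Late}(x,t)\,p_t(x)\big)\le B$, with $\infty\cdot0=0$.

There are two further families. For all $S$, $x$ and $t$,

$$k_t(x)\ge\sum_{x'\in S}w_S(x')\,q_t(x,x'). \tag{4}$$

For every list $M$ that Theorem 6 can return with parameter $\eta$,

$$\sum_{\langle x,x',t\rangle\in M}D_t(x,x')\le\eta\,|M| . \tag{5}$$

A slow tree of cost at most $B$ gives a feasible point. Set $q_t(x,x')=1$ when $t=\tau(x)$ and $x'\in S(x)$. Set $k_t(x)=\chi(S(x))$ when $t=\tau(x)$. Set all other variables to zero. Then (4) follows from Definition 3. Also $D_t(x,x')\in\{0,1\}$, and it equals 1 only if the tree meets $\langle x,x',t\rangle$. This gives (5).

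*Separation.* Given a point, check the explicit constraints. Then apply Theorem 6 to the demands with $D_t(x,x')>\eta$. If it returns a list, the point violates (5).

Otherwise it returns a tree $\mathbf T$ with load $O(\varepsilon^{-2}\log n)$. Let $V_t(x)$ be the set of situations that $\mathbf T$ has not separated from $x$ by time $t$. Check (4) for the polynomially many sets $S$ of this form, and accept the point if these checks pass.

All returned inequalities have polynomial length, independently of the point. In polynomial time, the ellipsoid method therefore either reaches an accepted point or shows that the returned inequalities are infeasible (Grötschel, Lovász, & Schrijver, 1988; for this way of using it see Carr, Fleischer, Leung, & Phillips, 2000). In the second case $\mathrm{OPT}_1>B$. In the first case we prune $\mathbf T$ as follows.

*When to act.* Put $F_t(x)=\sum_{i\le t}p_i(x)$. For $0<\rho\le1$, let $Q_x(\rho)$ be the least $t$ with $F_t(x)\ge\rho$. If $x'\in V_t(x)$, then $D_t(x,x')$ and $D_t(x',x)$ are both at most $\eta$. By the symmetry of $q$,

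$$F_t(x')=D_t(x',x)+\sum_{i\le t}q_i(x,x')\le\eta+F_t(x). \tag{6}$$

For $\rho\in[2\zeta,1]$, let $\mathbf T_\rho$ stop after the first time $t\ge0$ at which some remaining situation has $F_t\ge\rho$. By (6), on $x$ this time lies between $Q_x(\rho-\eta)$ and $Q_x(\rho)$.

Define $G_x(\rho)=\chi\big(V_{Q_x(\rho)}(x)\big)$. Definition 3 implies that $\chi$ is monotone. So in $\mathbf T_\rho$ situation $x$ pays at most

$$G_x(\rho-\eta)+\mathrm{Late}(x,Q_x(\rho)). \tag{7}$$

The second term has integral $\sum_t\mathrm{Late}(x,t)\,p_t(x)$ over $(0,1]$.

*The cost of the action.* Fix $x$. For $\sigma\in(0,1]$ and $t=Q_x(\sigma)$ we have $p_t(x)>0$, and we define

$$\kappa(\sigma)=\frac{k_t(x)}{p_t(x)},\qquad a_{x'}(\sigma)=\frac{q_t(x,x')}{p_t(x)}\in[0,1].$$

Then $\int_0^1\kappa\le\sum_tk_t(x)$. Take $\rho\ge\zeta$ and $S=V_{Q_x(\rho)}(x)$. Every $x'\in S$ satisfies

$$\int_0^\rho(1-a_{x'})\le D_{Q_x(\rho)}(x,x')\le\eta .$$

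The checked inequalities (4) now give

$$\int_{\rho-\zeta}^{\rho}\kappa\ \ge\ \sum_{x'\in S}w_S(x')\int_{\rho-\zeta}^{\rho}a_{x'}\ \ge\ (\zeta-\eta)\,G_x(\rho).$$

Integrate over $\rho\in[\zeta,1]$. The left side has integral at most $\zeta\int_0^1\kappa$, so

$$\int_\zeta^1G_x\le\frac1{1-\zeta}\sum_tk_t(x).$$

Finally, draw $\rho$ uniformly from $[2\zeta,1]$, and note that $\rho-\eta\ge\zeta$. By (7), the average cost of $\mathbf T_\rho$ is at most

$$\frac{B}{(1-\zeta)(1-2\zeta)}\le\frac B{1-\varepsilon/2}\le(1+\varepsilon)B .$$

The cheapest pruning of $\mathbf T$ is at least as good, and one bottom-up pass finds it. ◇

**Proof of Theorem 13.** No lateness penalties are needed.

*Part 1.* Approximating set cover within $(1-\xi')$ times the natural logarithm of the number of elements is NP-hard for every $\xi'>0$ (Dinur & Steurer, 2014).

Create one situation for each element, requiring a strong action of cost $M=n^{k+2}$. These situations have total probability $1/M$. Add a situation $x_0$ that requires a weaker action of cost 1. Each set becomes a sensor, which at all times shows 1 on its elements and 0 elsewhere.

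If there is a cover of size $H$, then $\mathrm{OPT}_1<2$. A tree of cost below $M$ must isolate $x_0$, so the sensors on the path of $x_0$ form a cover. Running the supposed algorithm for $H=1,\dots,m$ would thus approximate set cover within $(1-\xi)\ln n$.

*A common table for parts 2 and 3.* A Label Cover instance has a bipartite graph with edge set $E$. Each edge $e=(u,v)$ has a map $\pi_e$ from the labels of $u$ to those of $v$. A labelling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$.

We use the following form of the PCP theorem with parallel repetition (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998). For each $\ell$, a formula of size $N$ reduces in time $N^{O(\ell)}$ to a Label Cover instance. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $2^{-\Omega(\ell)}$.

Take one time label for each vertex and one sensor for each label. For each edge $e=(u,v)$ and each label $a$ of $u$, create three situations. At the vertex times they behave as follows:

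- $(e,a,0)$ always shows 0;
- $(e,a,u)$ shows 1 only on sensor $a$ at time $u$;
- $(e,a,v)$ shows 1 only on sensor $\pi_e(a)$ at time $v$.

The first kind is *silent*. All situations are equiprobable. After the vertex times, the sensors spell out a name, one bit per time. The name is $(e,a)$ in part 2 and $e$ in part 3.

Given a tree with load $\lambda$, let $L_u$ be the set of sensors it reads at time $u$ when all answers are 0. Call $(e,a)$ *covered* if $a\in L_u$ and $\pi_e(a)\in L_v$.

Suppose that at least $|E|$ pairs are covered. As in the analysis of Min-Rep (Kortsarz, 2001), choose each vertex's label uniformly from its list, if that list is nonempty. In expectation this satisfies at least $|E|/\lambda^2$ edges. Take $\ell=\lceil\log N\rceil^{\lceil1/\xi\rceil}$. Then $\log n=O(\ell\log N)$, and so $(\log n)^{1-\xi}=o(\ell)$. For large $N$, a tree with load $2^{(\log n)^{1-\xi}}$ can therefore cover $|E|$ pairs only if the formula is satisfiable.

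It remains to show that, on satisfiable formulas, the supposed algorithms do cover $|E|$ pairs. They would then decide satisfiability in quasi-polynomial time.

*Part 2.* Silent situations require a weak action of cost 1. The others require a strong action of cost 2. A silent situation $(e,a,0)$ can receive the weak action only if $(e,a)$ is covered.

Given a labelling that satisfies all edges, a slow tree reads the label of each vertex and then the name. It gives the weak action to $|E|$ silent situations. Any tree of cost at most $\mathrm{OPT}_1$ must then cover at least $|E|$ pairs.

*Part 3.* An action costs 1 where it is safe and $n^{k+2}$ elsewhere. One action is safe exactly for the non-silent situations. For each $(e,a)$, another action is safe exactly for the situations of edge $e$ other than $(e,a,u)$ and $(e,a,v)$.

Given a labelling that satisfies all edges, a slow tree again reads the label of each vertex. If it sees a 1, it takes the first action. Otherwise it reads $e=(u,v)$ and takes action $(e,a)$, where $a$ is the label of $u$. This is always safe, so $\mathrm{OPT}_1=1$.

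A tree of cost at most $n^k$ is safe in every situation. At the leaf reached by the silent situations of $e$, it must take some action $(e,a)$. Neither $(e,a,u)$ nor $(e,a,v)$ may reach that leaf, so $(e,a)$ is covered. This gives a covered pair for every edge. ◇

**Proof of Proposition 14.** Reduce to $b=1$. At each time make $\alpha$ readings. For each, choose the sensor most likely to differ from its own most likely value, conditionally on the answers so far. Let $\theta_{t,i}$ be this probability for reading $i$ at time $t$.

That reading has conditional entropy at least $-\ln(1-\theta_{t,i})\ge\theta_{t,i}$. By the chain rule, $\sum_{t,i}\mathrm E\,\theta_{t,i}\le\ln n$. Some fixed $i$ therefore satisfies $\sum_t\mathrm E\,\theta_{t,i}\le(\ln n)/\alpha$.

Let $g_t$ consist of the most likely values just before reading $i$ at time $t$. Run an optimal slow tree on these guesses, stop when it stops, and take its action. If the run finds no matching branch, stop with any action.

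The sensor $s^*(g_1,\dots,g_{t-1})$ is determined by earlier answers, so its guess is wrong with probability at most $\mathrm E\,\theta_{t,i}$. Except with probability $(\ln n)/\alpha$, we thus take the optimal tree's action at the same time as it does. The best pruning and labelling of the greedy tree is at least as good, and it can be computed bottom-up. ◇
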